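# Gluing Stable Counterfactual Experiments into One Structural Model for Rule-Based Systems of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual trace should stay close to the factual one, and all counterfactual traces should come from a single set of structural equations. These demands compete, because couplings that suit separate pairs of worlds need not fit together. We reconcile them for continuous-time rule-based models of bounded degree, on any interaction graph, whose sites can be reset to a blank value. Call such a model *resilient* if each one-site perturbation, taken separately, can be absorbed by some exponentially localized coupling, with bounds that are summable both over effects and over causes. We prove that these couplings can be glued into one structural causal model, with no loss in the best achievable rate of healing. In the glued model, the expected number of events that an intervention changes is at most proportional to its size, whatever the number of sites and the time horizon. By contrast, there are resilient models with $N$ sites in which counterfactual resimulation turns one blocked event into order $N^{1-\varepsilon}$ changed events.

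## 1 Introduction

Rule-based models describe a system through local transformations that fire at random times. To ask what would have happened had some event been blocked, one must decide which part of this randomness carries over to the counterfactual world. Laurent, Yang and Fontana [2018] attach a Poisson clock to every potential rule application and hold all clocks fixed. Their *counterfactual resimulation* has two aims. Like the structural models of Pearl [2009], it derives all worlds from the same exogenous noise. In the spirit of Lewis [1973], it is meant to depart from the factual trace no more than necessary. They leave open how separate counterfactual experiments might be glued together, and whether this could yield approximate structural equations.

The two aims are in tension. Sharing noise can amplify a small perturbation, and whether it does depends on how the noise is shared [Hinrichsen *et al.*, 1997; Bernard *et al.*, 2010]. Many ways of sharing it have been proposed [Oberst and Sontag, 2019; Noorbakhsh and Gomez Rodriguez, 2022; Anderson and Ma, 2026; Buffalo *et al.*, 2026]. For one pair of worlds, we could simply choose an optimal coupling, but a structural model must couple all worlds at once. For a single discrete variable, this costs up to a factor of two in the probability of disagreement, and that factor is sharp [Kleinberg and Tardos, 2002; Angel and Spinka, 2019]. Paid at every step, such a factor can turn decay into growth. For a finite metric space, the general bound is logarithmic in the number of points [Li and Anantharam, 2019]. In our setting this is linear in the number of sites, which is as large as the damage we want to avoid.

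Earlier positive results stop short of this problem. Path coupling [Bubley and Dyer, 1997] extends couplings from neighboring pairs of states to arbitrary pairs, but still treats one pair at a time. Spinka [2020] builds simultaneous couplings for Markov random fields on $\mathbb Z^d$ from spatial mixing. We allow irreversible dynamics and graphs of exponential growth, and our pairwise couplings need not be Markovian.

Our contributions concern models of bounded degree, as defined in section 2.1.

1. We prove a gluing theorem. Perturbations can be absorbed within one structural model if and only if they can be absorbed one pair at a time, in the sense of Definition 1. The best rates of healing in the two settings are equal.

2. For resilient models, we bound the effect of any intervention in the glued semantics, uniformly in size and time. The effect is within a constant factor of the least possible when the blocked rule applications are enabled with probability bounded below. We also obtain approximate structural equations whose size does not depend on the size of the model.

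3. We exhibit resilient models in which resimulation, and every other coupling that operates in real time, spreads one perturbation over a nearly linear number of events.

## 2 Motivating Example

We describe our models, say what it means to absorb a perturbation, and give an example in which resimulation fails to do so.

### 2.1 Some Background on Models and Schedules

A model has a finite set $V$ of *sites*. Each site holds one of finitely many values, one of which is called *blank*. A *mixture* is an admissible assignment of values. We assume that blanking a site of a mixture gives another mixture. We write $d(x,y)$ for the number of sites at which $x$ and $y$ differ. They are *neighbors at $v$* if they differ only at $v$.

There are finitely many *event templates*. A template $e$ has a rate $\lambda_e\le1$, a nonempty set of sites called its *scope*, and a test on the values in that scope. When realized in a mixture that passes the test, it writes prescribed values on some sites of its scope and produces another mixture. The model has *degree* $\Delta\ge2$ if every scope has at most $\Delta$ sites and every site lies in the scope of at most $\Delta$ templates.

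This covers spin systems and epidemics on networks of bounded degree. It also covers Kappa models in which a fixed set of agents interacts along such a network: each potential bond becomes a site, which is blank when the bond is absent. It does not give size-independent bounds for well-mixed models, whose degree grows with the number of agents.

Two sites are adjacent if they share a scope, and we assume that this graph is connected. We write $|vw|$ for graph distance and $B(v,r)$ for a ball. With $g=\Delta^2$, we have $|B(v,r)|\le g^r$.

A *bell* is a pair $(e,t)$ of a template and a time, and a *schedule* is a locally finite set of bells. In a *Poisson schedule*, each template $e$ rings independently at rate $\lambda_e$. We anchor each template at one site of its scope, so that a schedule can be restricted to a set of sites. Null events, such as simultaneous bells, are ignored.

An *intervention* $\iota$ is a measurable set of blocked bells. Its *mass* is
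$$\mu(\iota)=\sum_e\lambda_e\,\mathrm{Leb}\{t:(e,t)\in\iota\}.$$
Following [Laurent *et al.*, 2018], the *trace* $\mathcal T_\iota(x,\sigma)$ starts from $x$ and realizes, in order, each unblocked bell of $\sigma$ whose test succeeds. Realized bells are *events*. For a finite schedule, $x\cdot\sigma$ denotes the final mixture when nothing is blocked.

We compare traces by the size of their symmetric difference $T\triangle T'$, whose elements we call *unmatched*. The *history* of a site consists of its initial value and the events whose scope contains it.

### 2.2 Resilience

For a nonnegative matrix $A$ indexed by sites, let $\|A\|$ be the largest of its row and column sums. This norm is submultiplicative.

**Definition 1** (Resilience). *Suppose that each pair of neighboring mixtures is given a coupling of its two traces on $[0,\ell]$, without intervention. This family is $(\ell,c,C,\alpha)$-absorbing, for positive parameters, if there are matrices with $\|A\|\le c$ and $\|H\|\le C$ such that, for all neighbors at $v$ and all sites $w$,*
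$$\mathbf P(\text{the final values of }w\text{ differ})\le A(v,w),$$
$$\mathbf P(\text{the histories of }w\text{ differ})\le H(v,w)\,e^{-\alpha|vw|}.$$
*A model is resilient if it has such a family with $c<1/64$.*

The row sums say that a perturbation has few effects, and the column sums say that a site has few causes. Resilience depends only on the laws of the traces. Each coupling may inspect the whole mixture and anticipate the future, and different couplings need not be related.

Dobrushin-type conditions give examples. Suppose that a Markovian coupling matches events wherever the two mixtures agree on their scope. Suppose also that its row vector $u$ of disagreement probabilities satisfies $\dot u\le uG-\lambda u$, where $G\ge0$ is supported on adjacent sites and $\|G\|<\lambda$. Then $A=e^{-\lambda\ell}e^{\ell G}$ works for large $\ell$, and integrating over time gives $H$.

On lattices, a simpler hypothesis suffices. It is proved in Appendix D.

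**Proposition 1.** *Assume that $|B(v,r)|\le(r+1)^\nu$ for all $v$ and $r$. Suppose that every pair of neighbors has a coupling on $[0,\ell]$ with at most $C$ unmatched events and at most $c_0<1/2$ differing final values, both in expectation. Then the model is resilient, with parameters depending only on $\Delta,\nu,\ell,C,c_0$.*

### 2.3 Where Resimulation Drifts Away

Consider a complete $b$-ary tree with $N>1$ sites. Each site holds two signs, an *output* and a *stored coin*, and is updated at rate one. If the output of its parent is $+$, the site copies its stored coin to its output. Otherwise it outputs a fresh fair coin, as the root always does. In both cases it then stores another fresh coin. This model has degree $8(b+1)$.

A coupling operates *in real time* if both traces are Markov with the model's rates relative to a common filtration. Resimulation does so, as do couplings that thin shared Poisson clocks according to the current state.

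**Proposition 2.** *Let $b>12$. The tree model is resilient, with parameters depending only on $b$. However, for neighbors that differ in the output of the root, every real-time coupling satisfies*
$$\mathbf E|T\triangle T'|\ge\tfrac12N^{1-\log_b12}.$$

The proof is in Appendix E. Blocking one event that flips the root's output creates exactly such a pair. Resimulation then reports that a large part of the trace depended on this event, although the laws of the traces do not force this conclusion. We now show that every resilient model has a structural semantics without this behavior.

## 3 Gluing Counterfactual Experiments

### 3.1 A Semantics Based on Schedulers

We keep the deterministic map $\mathcal T_\iota$ and change only the way in which noise is turned into bells.

**Definition 2** (Scheduler). *A scheduler with epoch $L$ is a measurable map $\Psi(x,U)$, where $U=(U_v)_{v\in V}$ consists of independent random variables, such that $\Psi(x,U)$ is a Poisson schedule on $[0,L]$ for every mixture $x$.*

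Given independent copies $U^0,U^1,\dots$ of $U$, a scheduler defines the structural equations
$$\Sigma^k=\Psi(X_k,U^k)\text{ shifted by }kL,\qquad X_{k+1}=\text{final mixture of }\mathcal T_\iota(X_k,\Sigma^k).\tag{1}$$
We write $T^x_\iota$ for the resulting trace from $X_0=x$, and omit $\iota$ when it is empty. The probability of a counterfactual statement $\psi$ is $\mathbf P(\psi(T^x_\iota)\mid T^x=\tau)$, as usual.

Each $\Sigma^k$ is Poisson given the past, so $T^x_\iota$ has the correct law for every intervention. Interventions that agree up to time $t$ give the same trace up to time $t$, so there is no backtracking. Resimulation is the case where $\Psi$ ignores $x$.

A scheduler *induces* a coupling for each pair of mixtures, by giving both the same $U$. Our main result says that arbitrary absorbing couplings can be replaced by induced ones.

**Theorem 1** (Gluing). *Suppose that a model of degree $\Delta$ has an $(\ell,c,C,\alpha)$-absorbing family with $c<1/64$. Then, for every $n\ge n_0$, it has a scheduler with epoch $n\ell$ whose induced couplings are $(n\ell,(64c)^n,C',1)$-absorbing. Here $n_0$ depends only on $\Delta,\ell,c,C,\alpha$, and $C'$ depends only on these and $n$.*

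Induced couplings are themselves pairwise couplings, so resilience is also necessary for such schedulers to exist.

The factor $64$ has no effect on rates. Consider a class of models of common degree. Call $\gamma>0$ *pairwise achievable* if, for arbitrarily large $\ell$, there are $C$ and $\alpha$ such that every model in the class has an $(\ell,e^{-\gamma\ell},C,\alpha)$-absorbing family. Call $\gamma$ *structurally achievable* if these families can be induced by schedulers.

**Corollary 1.** *The pairwise achievable rates and the structurally achievable rates have the same supremum.*

*Proof.* Theorem 1 turns the rate $\gamma$ into $\gamma-(\log64)/\ell$, and $\ell$ is arbitrarily large. ∎

**Conventions.** From now on, a *constant* depends only on the parameters in the hypothesis, and on $n$ once it is fixed. The letter $K$ denotes constants that may change from line to line. A function $f$ is *rapid* if, for every $b>1$, the quantity $b^rf(r)$ is bounded by a constant depending on $b$. A matrix is rapid if its entries are bounded by a rapid function of $|vw|$. Since $|B(v,r)|\le g^r$, rapid matrices have constant norm, and their sums and products are rapid.

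### 3.2 Making Each Experiment Local

A *chain* is a sequence of bells with increasing times in which consecutive scopes intersect. It *ends at $w$* if its last scope contains $w$. The *depth* $D(w,\sigma)$ is the greatest length of a chain of $\sigma$ ending at $w$. Let $p(r)=\min\{1,(g\ell)^r/r!\}$, with $p(r)=1$ for $r<0$. This function is rapid and nonincreasing.

The next lemma is the standard finite-speed estimate for graphical constructions [Liggett, 1985]. Its last item is a form of the completeness argument of Laurent *et al.* [2018].

**Lemma 1.**

1. *For a Poisson schedule on $[0,\ell]$, we have $\mathbf P(D(w,\Sigma)\ge r)\le p(r)$.*
2. *If $D(w,\sigma)<r$ and $(x,\sigma)$ agrees with $(x',\sigma')$ on $B(w,r)$, then $w$ has the same depth in both. It also has the same history in both under any common intervention.*
3. *Every event of $\mathcal T_\iota(x,\sigma)\triangle\mathcal T_\kappa(x,\sigma)$ is the last bell of a chain that starts in $\iota\triangle\kappa$.*

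*Proof.* (1) At most $g^r$ sequences of templates can form a chain of length $r$ ending at $w$. Each occurs at most $\ell^r/r!$ times in expectation.

(2) Chains of length at most $r$ ending at $w$ have all their scopes in $B(w,r)$. Hence neither schedule has one of length $r$, and both have the same chains ending at $w$. The bells on these chains form a set that is closed under adding earlier bells with intersecting scopes. By induction on time, the same ones are realized in both traces.

(3) An unmatched event outside $\iota\triangle\kappa$ passes its test in only one trace. So an earlier unmatched event wrote on its scope, and we can iterate. ∎

Our first step turns each pairwise coupling into a local operation on schedules.

**Lemma 2** (Local edits). *Under the hypothesis of Theorem 1, there are a constant $R$ and a rapid matrix $A'$ with $\|A'\|\le2c$ such that every ordered pair $(x,y)$ of neighbors at $v$ has a randomized edit $\sigma\mapsto\sigma'$ with these properties.*

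1. *It reads and rewrites $\sigma$ only on $B(v,2R)$, and depends on $x,y$ only through their restrictions to that ball.*
2. *If $\Sigma$ is Poisson on $[0,\ell]$, then so is $\Sigma'$, and*
$$\mathbf P\big((x\cdot\Sigma)(w)\ne(y\cdot\Sigma')(w)\big)\le A'(v,w).$$

The proof is in Appendix A.

### 3.3 The Shadow Scheduler

Composing edits lets one mixture follow another, however far apart they are. This is path coupling, carried out in an order that preserves locality.

**Lemma 3.** *Let $\omega_u$ consist of the part of a Poisson schedule $\Sigma$ on $[0,\ell]$ anchored at $u$, together with two independent uniform variables. There are a constant $R_1$ and a map $\varphi(z,x,\omega)$ such that, for all mixtures $z$ and $x$:*

1. *$\varphi(z,x,\omega)$ is a Poisson schedule, and $\varphi(z,z,\omega)=\Sigma$;*
2. *its part at $u$ depends only on the restrictions of $z,x,\omega$ to $B(u,R_1)$;*
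3. *$z\cdot\Sigma$ and $x\cdot\varphi(z,x,\omega)$ differ at $w$ with probability at most $2\sum_{v:z(v)\ne x(v)}A'(v,w)$.*

*Proof.* Color the sites greedily with $\chi=g^{4R}$ colors, so that sites of equal color are more than $4R$ apart. Transform $z$ into $x$ in $2\chi$ passes. The first $\chi$ passes blank the sites where $z$ and $x$ differ, one color per pass. The remaining passes write the values of $x$ there. Every intermediate assignment is a partial blanking of $z$ or $x$, and is therefore a mixture.

Start from $\Sigma$. Each time a site changes, apply the corresponding edit, using a fresh uniform variable from that site. Every intermediate schedule is Poisson, which gives (1). Each site changes at most twice, so Lemma 2 and a union bound give (3). Edits in one pass act on disjoint balls. A pass therefore extends the range of dependence by at most $4R$, and (2) holds with $R_1=8\chi R$. ∎

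Our scheduler makes every mixture follow a common *shadow*, which restarts from the blank mixture at each epoch.

**Algorithm 1** The shadow scheduler

**Input:** a mixture $x$ and independent copies $U=(\omega^1,\dots,\omega^n)$ of $\omega$
**Output:** a schedule $\Psi(x,U)$ on $[0,n\ell]$

1. $z_0\leftarrow$ the blank mixture, $\ x_0\leftarrow x$
2. **for** rounds $t=1,\dots,n$ **do**
3. $\quad\sigma_t\leftarrow\varphi(z_{t-1},x_{t-1},\omega^t)$
4. $\quad x_t\leftarrow x_{t-1}\cdot\sigma_t$
5. $\quad z_t\leftarrow z_{t-1}\cdot(\text{the schedule contained in }\omega^t)$
6. **return** the concatenation of $\sigma_1,\dots,\sigma_n$

Each $\sigma_t$ is Poisson given the earlier rounds, so this is a scheduler.

### 3.4 Why the Damage Heals

Coupling everything to one reference is a familiar device [Angel and Spinka, 2019], but its usual analysis does not prove Theorem 1. By Lemma 3, two worlds differ at a given site after $n$ rounds with probability at most $2(4c)^n$. However, the number of sites that their difference could have reached may grow at a much faster exponential rate. The difficulty is that a perturbation can disturb the repair of another discrepancy with the shadow, which can disturb a third, and so on.

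We assign to each discrepancy a line of ancestors going back to time zero. Damage either follows these lines or switches between them. If it switches rarely, it decays as the lines do. If it must switch often, then many well-separated lines have survived for a long time, which is even less likely. Appendix B makes this dichotomy precise.

## 4 Interventions and Structural Equations

We now let equations (1) run forever. An intervention is *$\varepsilon$-light* if it blocks each template for a total time of at most $\varepsilon$ in each epoch. In particular, the empty intervention is light.

**Theorem 2** (Closeness of counterfactual traces). *Every resilient model has a scheduler and constants $K,\varepsilon>0$, independent of $|V|$, such that the following hold for all mixtures $x,y$, all interventions $\iota$ and all $\varepsilon$-light interventions $\kappa$.*

1. *Under $\kappa$, the runs from $x$ and $y$ satisfy $\mathbf E\,d(X_k,Y_k)\le2^{-k}d(x,y)$.*
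2. *Over the infinite horizon,*
$$\mathbf E|T^x_\iota\triangle T^y_\kappa|\le K\big(d(x,y)+\mu(\iota\triangle\kappa)\big).$$
3. *Blocking the factual events of $\iota$ one at a time gives*
$$\mathbf E\sum_{\beta\in T^x\cap\iota}|T^x\triangle T^x_{\{\beta\}}|\le K\mu(\iota).$$

The proof is in Appendix C. Item (1) represents the dynamics by iterated random maps that contract on average, in the sense studied by Diaconis and Freedman [1999]. Item (2) gives a precise form to the aim of staying as close to the facts as an intervention allows.

**Corollary 2.** *In the setting of Theorem 2, suppose that every $(e,t)\in\iota$ passes its test in the factual run from $x$ with probability at least $\pi>0$. Then $\mathbf E|T^x\triangle T^x_\iota|$ is at most $K/\pi$ times its infimum over all couplings of these two traces.*

*Proof.* In any coupling, the factual events lying in $\iota$ are unmatched. Their expected number is at least $\pi\mu(\iota)$. Compare with item (2) for empty $\kappa$. ∎

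The same equations can also be truncated, as we prove in Appendix C.

**Proposition 3** (Approximate structural equations). *Consider the scheduler of Theorem 2, without intervention. For every site $w$, epoch $k$ and $0<\delta\le1/2$, there is a function of at most $\delta^{-K}$ of the variables $U^j_v$ and $x(v)$ that equals $X_k(w)$ with probability at least $1-\delta$, for each initial mixture $x$.*

## Conclusions and Future Work

For rule-based models of bounded degree, requiring one structural model does not reduce the rate at which perturbations can be absorbed. Whenever separate experiments absorb them in the sense of Definition 1, those experiments can be localized, composed and attached to a shadow run. The resulting equations reproduce every interventional law and never change the past.

The construction has costs. It agrees with resimulation until the end of the epoch in which an intervention begins. After that, the two worlds may receive different bells, so an explanation by enablement and prevention may lead back to a reassigned bell. Our constants are large, and we give no efficient algorithm for conditioning the noise on an observed trace. Our bounds are averages over the factual trace. They show that a close semantics exists, and do not single it out as the physically correct one.

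Two questions remain open here. The first is whether the column bounds in Definition 1 can be dropped on graphs of exponential growth, as Proposition 1 drops them on lattices. The second is whether the theorem extends to well-mixed models, where an agent has many potential partners but a bounded total rate of interaction.

## A Proof of Lemma 2

Fix an integer $R$, to be chosen below, and let $\Lambda=B(v,2R)$. Group the ordered pairs of neighbors at $v$ by their restrictions to $\Lambda$. Choose a representative $(\tilde x,\tilde y)$ in each group, and let $(T,T')$ be its given coupling. Let $\mathcal D$ be the set of sites whose histories differ in this coupling. It contains $v$.

**From traces to schedules.** Given a trace, the unrealized bells of a Poisson schedule form a Poisson process on the set of pairs $(e,t)$ whose test fails. This is the abduction step underlying resimulation. Take an independent Poisson schedule $\Pi$. Let $\tilde\Sigma$ consist of $T$ and the bells of $\Pi$ whose test fails along $T$. Define $\tilde\Sigma'$ from $T'$ and the same $\Pi$. Both schedules are Poisson, and they generate $T$ and $T'$. They agree at every site $u$ such that $B(u,1)$ misses $\mathcal D$.

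**The edit.** Replace $\sigma|_\Lambda$ by a draw from the conditional law of $\tilde\Sigma'|_\Lambda$ given $\tilde\Sigma|_\Lambda=\sigma|_\Lambda$. This draw can be implemented measurably with one uniform variable. For Poisson input, the pair $(\Sigma,\Sigma')$ can be realized as $(\tilde\Sigma,\tilde\Sigma')$ on $\Lambda$, completed outside $\Lambda$ by one common independent Poisson schedule. In particular, $\Sigma'$ is Poisson.

It remains to bound the probability $P_w$ that $x\cdot\Sigma$ and $y\cdot\Sigma'$ differ at $w$. Put $s=|vw|$.

**Nearby sites.** If $s\le R$, then $B(w,R)\subseteq\Lambda$. By Lemma 1, each run gives $w$ the same history as its representative, except with probability $p(R)$. Hence
$$P_w\le A(v,w)+2p(R).$$
The error terms form a matrix of norm at most $2g^Rp(R)$.

**Distant sites.** Let $s>R$. Fix $0<\theta<1/2$ with $g^\theta\le e^{\alpha/4}$, and put $r=\lceil\theta s\rceil$. If $\mathcal D$ misses $B(w,r+1)$, then $(x,\Sigma)$ and $(y,\Sigma')$ agree on $B(w,r)$. Therefore
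$$P_w\le p(r)+e^{-\alpha(s-r-1)}\sum_{u\in B(w,r+1)}H(v,u).$$
Restricted to pairs at distance $s$, this bound is a matrix of norm at most
$$g^sp(r)+Cg^{r+1}e^{-\alpha(s-r-1)}\le g^sp(\lceil\theta s\rceil)+Cg^2e^{2\alpha}e^{-\alpha s/4}.$$
This is summable in $s$. We can thus choose a constant $R$ for which all the error terms together have norm at most $c$.

Finally, the two inputs agree outside $\Lambda$, so $P_w\le p(s-2R-1)$. Let $A'(v,w)$ be the minimum of this bound and the applicable bound above. Then $A'$ is rapid and $\|A'\|\le2c$. ∎

## B Proof of Theorem 1

Run Algorithm 1 with the same noise from mixtures $x_0,y_0$ that are neighbors at $o$. The runs $x_t$ and $y_t$ share the shadow $z_t$. Put
$$M=4A',\qquad a=8c<1/8,\qquad J(v,w)=(2g)^{-|vw|}.$$
Then $\|M\|\le a$ and $\|J\|\le2$. Until section B.5, no constant depends on $n$.

### B.1 Parents and radii

A *point* is a pair $(t,w)$ with $0\le t\le n$. It is *marked* if $x_t(w)$ or $y_t(w)$ differs from $z_t(w)$. It is *damaged* if $x_t(w)\ne y_t(w)$. Damaged points are marked.

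Attach one more independent uniform variable to each point with $t\ge1$, and count it as part of the noise of round $t$ at $w$. Let $\mathcal F_t$ be generated by the noise of the first $t$ rounds. Applying Lemma 3 to both runs gives
$$\mathbf P\big((t,w)\text{ is marked}\mid\mathcal F_{t-1}\big)\le\sum_{v:\,(t-1,v)\text{ marked}}M(v,w).$$
Each marked point $(t,w)$ with $t\ge1$ uses its extra variable to choose a *parent* among the marked points $(t-1,v)$, with probabilities proportional to $M(v,w)$. Thus
$$\mathbf P\big((t,w)\text{ has parent }(t-1,v)\mid\mathcal F_{t-1}\big)\le M(v,w).\tag{2}$$
The *lineage* of a marked point consists of that point and its successive parents down to time zero.

For $t\ge1$, the *radius* $\rho(t,w)$ is $R_1+1$ plus the largest depth of $w$ in the three schedules of round $t$. Points at time zero have radius zero. By Lemma 1,
$$\mathbf P\big(\rho(t,w)\ge r\mid\mathcal F_{t-1}\big)\le q(r):=3p(r-R_1-1),\tag{3}$$
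and $q$ is rapid. Lemmas 1(2) and 3(2) give two further facts.

**(L)** Given $\mathcal F_{t-1}$, the event $\{\rho(t,w)=r\}$ depends only on the noise of round $t$ in $B(w,r)$. So does its intersection with the event that $(t,w)$ has a specified parent.

**(D)** If $(t,w)$ is damaged and $t\ge1$, then some $(t-1,v)$ with $|vw|\le\rho(t,w)$ is damaged.

Indeed, the previous mixtures and the noise on $B(w,r)$ determine the schedules on $B(w,r-R_1)$, and the depths are smaller than $r-R_1$ when $\rho(t,w)=r$.

Two points at the same positive time *touch* if the distance between their sites is at most the sum of their radii. A point at a positive time touches itself. Points at the same positive time that do not touch have disjoint balls.

### B.2 Routes

A *jump* joins two distinct touching points, or joins $(t,w)$ and $(t-1,v)$ when $|vw|\le\rho(t,w)$. In either case, the distance jumped is at most the sum of the two radii.

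A *route* is a sequence of points starting at $(0,o)$. Each of its steps is a jump, a step up from a parent to its child, or a step down from a child to its parent, and is labeled as such. A *turn* is a pair of consecutive steps of which one is labeled up and the other down. The *cost* of a route is its number of jumps plus its number of turns. Let $h(P)$ be the least cost of a route to $P$.

### B.3 Cheap routes

**Claim 1.** *There is a constant $K_1>1$ such that, for all $k$ and $n$, we have $\mathbf P(h(n,w)\le k)\le A_1(o,w)$, where $A_1$ does not depend on $x_0,y_0$ and $\|A_1\|\le4K_1^k(4a)^n$.*

*Proof.* Among routes to $(n,w)$ of cost at most $k$, take one with the fewest steps. Any nonempty portion that begins and ends at the same time contains a jump or a turn. If its endpoints are equal, deleting it creates at most one turn. If they are distinct and touch, it can be replaced by one jump. Neither operation raises the cost. Hence the points of our route are distinct, and only consecutive points can touch. Call such a route *reduced*.

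Fix a labeled sequence of distinct points with at most $k$ jumps. We bound the probability that it is a reduced route. We may assume that it prescribes at most one parent for each point. Call the endpoints of its jumps *special*, and fix their radii.

Consider one time $t\ge1$. Condition on $\mathcal F_{t-1}$, and fix the radii of the remaining points of the sequence at that time, consistently with being reduced. For each point $P$ of the sequence at time $t$, let $E_P$ be the event that it has the fixed radius $r_P$ and its prescribed parent, if any.

The ball of a nonspecial point is disjoint from all the other balls at that time. Special points in even positions of the sequence have pairwise disjoint balls, and so do those in odd positions. By (L) and the Cauchy–Schwarz inequality,
$$\mathbf P\Big(\bigcap_PE_P\Bigm|\mathcal F_{t-1}\Big)\le\prod_{P\text{ nonspecial}}\mathbf P(E_P\mid\mathcal F_{t-1})\prod_{P\text{ special}}\mathbf P(E_P\mid\mathcal F_{t-1})^{1/2}.\tag{4}$$
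Sum over the nonspecial radii. By (2), a nonspecial point contributes at most the entry of $M$ for its prescribed parent, or $1$ if none is prescribed. By (2) and (3), a special point contributes at most $q(r_P)^{1/4}$, times the fourth root of that entry if there is one. These bounds are deterministic, so successive conditioning multiplies them over all times.

Now sum over the special radii. A jump between $P$ and $P'$, with sites $u$ and $u'$, requires
$$1\le(2g)^{r_P+r_{P'}}J(u,u').$$
Each point belongs to at most two jumps, and $\sum_rq(r)^{1/4}(2g)^{2r}$ is a constant. Also, $M(u,u')^{1/4}\le KJ(u,u')$, because $M$ is rapid.

Call a step *exceptional* if it is a jump, or an up or down step whose child is special. There are at most $3k$ exceptional steps. We have bounded the probability of the sequence by a product over its steps. Exceptional steps contribute entries of $KJ$, with $K\ge1$. The other, *ordinary* steps contribute entries of $M$ or of its transpose.

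Fix the pattern of labels and time increments, with $i$ ordinary and $j$ exceptional steps. Summing over the intermediate sites gives a matrix product of norm at most $a^i(2K)^j$. There are two kinds of ordinary step and five kinds of exceptional step, hence at most $2^{i+j}2^i5^j$ patterns. Each step changes time by at most one, so $i\ge n-3k$. Since $4a<1/2$, the sum $A_1$ of all these products satisfies
$$\|A_1\|\le\sum_{j\le3k}(20K)^j\sum_{i\ge n-3k}(4a)^i\le4\Big(\frac{20K}{4a}\Big)^{3k}(4a)^n.\qquad∎$$

### B.4 Expensive routes

**Claim 2.** *There is a constant $K_2$ with the following property. Let $\eta>0$, let $m\ge1$ be an integer, and put $k=\lfloor\eta n\rfloor+3m$. The probability that $(n,w)$ is damaged and $h(n,w)>k$ is at most $A_2(o,w)$, where*
$$A_2=n^ma^{m\eta n/2}(K_2J)^n.$$

*Proof.* On this event, (D) gives damaged points $P_t=(t,w_t)$ with $w_0=o$, $w_n=w$ and
$$|w_{t-1}w_t|\le\rho(P_t)\quad\text{for }1\le t\le n.\tag{5}$$
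Consecutive points are joined by jumps, so $h(P_t)\le h(P_{t-1})+1$, and $h(P_0)=0$. There are therefore times $t_1,\dots,t_m$ with
$$h(P_{t_i})=\lfloor\eta n\rfloor+3i,\qquad t_i>\eta n.$$

Suppose that the lineages of two marked points $P$ and $P'$ contain touching points. Extend an optimal route to $P$ by descending its lineage, crossing to the other lineage, and climbing to $P'$. This adds at most one turn at $P$ and one jump or turn at the crossing. By symmetry, $|h(P)-h(P')|\le2$. It follows that the lineages of $P_{t_1},\dots,P_{t_m}$ never touch one another.

Fix the sites $w_t$ and the times $t_i$. Apply the argument for (4) with no special points. It bounds the probability of any prescribed collection of mutually nontouching lineages by the product of their entries of $M$. Sum over the ancestors, using the column sums of $M$. The probability that the points $P_{t_i}$ are marked and have such lineages is at most
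$$\prod_ia^{t_i}\le a^{m\eta n}.$$
By (3), the probability of (5) is at most
$$\prod_tq(|w_{t-1}w_t|)\le\prod_t\big(K_2J(w_{t-1},w_t)\big)^2.$$
The probability that both events occur is at most the geometric mean of these two bounds. Summing over the intermediate sites and over at most $n^m$ choices of times proves the claim. ∎

### B.5 End of the proof

Choose $\eta>0$ with $K_1^\eta\le3/2$, and then $m$ with $2K_2a^{m\eta/2}\le a$. Take $k$ as in Claim 2. The probability that $(n,w)$ is damaged is at most $A^*(o,w)$, where $A^*=A_1+A_2$. For all $n$ beyond a constant $n_0$,
$$\|A^*\|\le4K_1^{3m}(6a)^n+n^ma^n\le(8a)^n=(64c)^n.$$

Now fix $n$, and let $Q(v,w)=q(|vw|)$. By (D) and (3), the point $(t,w)$ is damaged with probability at most $Q^t(o,w)$. The schedules of the two runs in round $t$ can differ at $u$ only if a site within distance $R_1$ of $u$ is damaged at time $t-1$. Thus the probability that $\Psi(x_0,U)$ and $\Psi(y_0,U)$ differ at $u$ is rapid in $|ou|$.

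Apply Lemma 1 on $[0,n\ell]$ with $r=\lfloor|ow|/2\rfloor$, and take a union bound over $B(w,r)$. This gives a rapid function $f$ such that, under any common intervention,
$$\mathbf P(\text{the histories of }w\text{ differ during the epoch})\le f(|ow|).\tag{6}$$
The matrix $H(v,w)=f(|vw|)e^{|vw|}$ has constant norm, which completes the proof. ∎

## C Proofs of Theorem 2 and Proposition 3

Use the shadow scheduler with $n\ge n_0$ chosen so that $\|A^*\|\le1/8$, and let $L=n\ell$.

*Proof of Theorem 2.* We first make two comparisons within one epoch.

**Same mixture, different interventions.** Both runs use the same Poisson schedule. The expected number of chains starting in a set of mass $\mu$ is at most
$$\mu\sum_{j\ge0}(gL)^j/j!=\mu e^{gL}.\tag{7}$$
By Lemma 1(3), this bounds the expected number of unmatched events, where $\mu$ is the mass of $\iota\triangle\kappa$ in the epoch. The final distance is at most $\Delta$ times the number of unmatched events.

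**Different mixtures, same light intervention.** Start with neighbors at $v$. The number of bells whose scope contains a given site has constant second moment. By (6) and Cauchy–Schwarz, the expected number of unmatched events is at most $K\sum_wf(|vw|)^{1/2}$, which is a constant.

The expected number of chains that start in $\kappa$ and end at $w$ is at most $\varepsilon ge^{gL}$. This bounds the probability that $\kappa$ alters the history of $w$ in a given run. Using (6) again, the final values of $w$ differ with probability at most
$$A^*(v,w)+\min\{f(|vw|),\,2\varepsilon ge^{gL}\}.$$
For a small constant $\varepsilon$, the sum over $w$ is at most $1/4$.

Any two mixtures $x,y$ are joined by at most $2d(x,y)$ changes of one site, as in Lemma 3. Run all the intermediate mixtures with the same noise. The triangle inequality bounds the expected final distance by $d(x,y)/2$, and the expected number of unmatched events by $Kd(x,y)$. Iterating gives item (1).

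**Summing over epochs.** Let $d_k$ be the expected distance between the runs $T^x_\iota$ and $T^y_\kappa$ at the start of epoch $k$. Let $\mu_k$ be the mass of $\iota\triangle\kappa$ in that epoch. The noise $U^k$ is independent of the two current mixtures. Changing first the intervention and then the mixture gives
$$d_{k+1}\le d_k/2+K\mu_k,$$
with at most $K(d_k+\mu_k)$ unmatched events in expectation during the epoch. Summing over $k$ proves item (2).

For item (3), blocking an event of epoch $k$ does not change the schedule of that epoch. By Lemma 1(3) and (7), the unmatched events in that epoch, summed over all choices of $\beta\in T^x\cap\iota$ in it, have expectation at most $e^{gL}$ times the mass of $\iota$ there. The same holds for the final distances, up to a factor $\Delta$. Later noise is independent of the resulting mixtures. Apply item (2) to each resulting pair with empty interventions, and sum over $k$. ∎

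*Proof of Proposition 3.* Let $j=\lceil\log_2(1/\delta)\rceil$. After one epoch, runs from $x$ and $y$ differ at $w$ with probability at most $2\sum_{v:x(v)\ne y(v)}A^*(v,w)$. If $k>j$, replace $X_{k-j}$ by the blank mixture. By the column bound, this changes $X_k(w)$ with probability at most $(2\|A^*\|)^j\le4^{-j}$.

At most $jn$ rounds remain. Define radii as in section B.1, for this run and its shadow. Explore backwards from $w$ along all steps from $(t,u)$ to $(t-1,v)$ with $|uv|\le\rho(t,u)$. Since $\sum_vq(|uv|)2^{|uv|}\le K$, inequality (3) shows that the exploration leaves $B(w,r)$ with probability at most $2^{-r}\sum_{t\le jn}K^t$. This is at most $4^{-j}$ when $r$ is a suitable constant multiple of $j$.

Suppose that the exploration stays inside the ball. By induction on rounds, using Lemmas 1(2) and 3(2), changing the inputs outside the ball does not change the run or its shadow at any explored point. We may therefore fix the outside noise and blank the outside initial values. The resulting function reads at most $(j+1)g^r\le\delta^{-K}$ variables, and errs with probability at most $2\cdot4^{-j}\le\delta$. ∎

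## D Proof of Proposition 1

We adapt Appendix A. Choose representatives by their restrictions to $B(v,2R)$, and put $r=\lceil\log R\rceil$. For each representative, $\mathbf E|\mathcal D|\le C_1:=1+\Delta C$. By averaging, there is an integer $j\in[R,2R]$ such that the shell
$$\{u:\ j-2r-1\le|vu|\le j+2r+1\}$$
contains at most $C_1(4r+3)/R$ sites of $\mathcal D$ in expectation. Define the edit using $\Lambda=B(v,j)$.

Except with probability $2(3R+1)^\nu p(r)$, every site of $B(v,3R)$ has depth below $r$ in both $\Sigma$ and $\Sigma'$. On this event, Lemma 1 gives three cases for a site $w$ of that ball.

- If $|vw|\le j-r$, its two histories are those of the representative coupling.
- If $|vw|>j+r$, its two histories agree.
- Otherwise, they can differ only if $w$ is within distance $r+1$ of a site of $\mathcal D$ in the shell.

The expected final distance is therefore at most
$$c_0+\frac{C_1(4r+3)(r+2)^\nu}{R}+2(3R+1)^{2\nu}p(r)+\sum_{s>3R}(s+1)^\nu p(s-2R-1).$$
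Since $p$ is rapid, this tends to $c_0$. Fix $R$ so that it is at most some $c_1<1/2$.

Build $\varphi$ from these edits as in Lemma 3. Run Algorithm 1, but start $z_0$ and $x_0$ from a given pair of neighbors at $v$. This couples their traces, and $\mathbf E\,d(z_n,x_n)\le(2c_1)^n$.

Since $\varphi(z,z,\omega)=\Sigma$, the shadow is itself a run of the algorithm. The locality argument of section B.5 therefore applies. It gives a rapid bound on differing histories. It also shows that the final values of $w$ differ with probability at most
$$\min\{(2c_1)^n,\ Q^n(v,w)\},\qquad Q^n(v,w)\le K^n(2g)^{-|vw|}.$$
Split each row or column at distance $K'n$. The norm of this matrix is at most
$$(K'n+1)^\nu(2c_1)^n+K^n2^{-K'n}.$$
For a large integer $K'$, this tends to zero as $n$ grows, so it is eventually below $1/64$. ∎

## E Proof of Proposition 2

**Resilience.** Give both runs the same update times. At each site, also give them the same independent fair signs $\xi_1,\xi_2,\dots$ and $\xi'_1,\xi'_2,\dots$. Construct each run from the root downwards, treating the root as if its parent always showed $-$.

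- The first update outputs the initial stored coin if the parent shows $+$, and outputs $\xi_1$ otherwise.
- Update $k\ge2$ outputs $\xi_k$.
- Update $k\ge1$ stores $\xi_{k+1}$ if the parent will show $+$ at update $k+1$, and stores $\xi'_k$ otherwise.

Given the update times and the parent's trajectory, the fresh coins are distinct members of an independent family. Each run thus has the correct law.

Consider neighbors at $v$. Only $v$ and its descendants can be affected. The outputs of any site agree from its second update on. Those of a strict descendant agree before its first update, and can differ afterwards only if its parent's outputs differ at that update.

Let $w$ lie $j\ge1$ levels below $v$. Its histories can differ only if the $j-1$ intermediate sites have their first updates in order of depth. This has probability $1/(j-1)!$, a rapid bound. Moreover, a site has the same value in both runs at time $\ell$ once it and its parent, if any, have each been updated twice. This fails with probability at most $\delta_\ell=2(1+\ell)e^{-\ell}$. We may therefore take
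$$\|A\|\le\delta_\ell+\sum_{j\ge1}b^j\min\{\delta_\ell,\ 1/(j-1)!\},$$
which tends to zero as $\ell\to\infty$, uniformly in the height of the tree.

**Real-time couplings.** That such couplings can be far weaker than general ones is known from the study of mixing times [Kumar and Ramesh, 2001]. Here a direct computation suffices.

Let $(\mathcal G_t)$ be the common filtration. Suppose that, in one run, a nonroot site has output $s$ and stored coin $m$ at time $t$. Distinguish between zero, one and at least two updates in the next half unit of time. The conditional mean of its output at time $t+1/2$ is
$$e^{-1/2}(s+mI),\qquad I=\int_0^{1/2}\mathbf P(\text{its parent shows }+\text{ at time }t+u\mid\mathcal G_t)\,du.$$
If the parent shows $+$ at time $t$, then $1-e^{-1/2}\le I\le1/2$. If it shows $-$, then $0\le I\le e^{-1/2}-1/2$.

Suppose that the parent's outputs differ at time $t$. Whatever signs the child holds in the two runs, its two conditional means differ by at least
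$$e^{-1/2}\big(3/2-2e^{-1/2}\big)>1/6.$$
Its outputs then differ at time $t+1/2$ with conditional probability at least $1/12$.

By induction, a site at depth $j$ has different outputs at time $j/2$ with probability at least $12^{-j}$. Each differing leaf requires an unmatched event of its own. If the tree has height $k$, then $N\le2b^k$, and
$$\mathbf E|T\triangle T'|\ge(b/12)^k\ge\tfrac12N^{1-\log_b12}.\qquad∎$$

## References

[Anderson and Ma, 2026] David F. Anderson and Jingyi Ma. A general-purpose multi-path stacked coupling for stochastic reaction networks. arXiv:2608.22627, 2026.

[Angel and Spinka, 2019] Omer Angel and Yinon Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

[Bernard *et al.*, 2010] Etienne P. Bernard, Cédric Chanal, and Werner Krauth. Damage spreading and coupling in Markov chains. arXiv:1010.1195, 2010.

[Bubley and Dyer, 1997] Russ Bubley and Martin Dyer. Path coupling: A technique for proving rapid mixing in Markov chains. In *FOCS*, 1997.

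[Buffalo *et al.*, 2026] Vince Buffalo, Carl A. B. Pearson, and Daniel Klein. Realizing common random numbers: Event-keyed hashing for causally valid stochastic models. arXiv:2603.11084, 2026.

[Diaconis and Freedman, 1999] Persi Diaconis and David Freedman. Iterated random functions. *SIAM Review*, 41(1):45–76, 1999.

[Hinrichsen *et al.*, 1997] Haye Hinrichsen, Joshua S. Weitz, and Eytan Domany. An algorithm-independent definition of damage spreading: Application to directed percolation. *Journal of Statistical Physics*, 88, 1997.

[Kleinberg and Tardos, 2002] Jon Kleinberg and Éva Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639, 2002.

[Kumar and Ramesh, 2001] V. S. Anil Kumar and H. Ramesh. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures & Algorithms*, 18(1):1–17, 2001.

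[Laurent *et al.*, 2018] Jonathan Laurent, Jean Yang, and Walter Fontana. Counterfactual resimulation for causal analysis of rule-based models. In *IJCAI*, pages 1882–1890, 2018.

[Lewis, 1973] David Lewis. *Counterfactuals*. Blackwell, 1973.

[Li and Anantharam, 2019] Cheuk Ting Li and Venkat Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

[Liggett, 1985] Thomas M. Liggett. *Interacting Particle Systems*. Springer, 1985.

[Noorbakhsh and Gomez Rodriguez, 2022] Kimia Noorbakhsh and Manuel Gomez Rodriguez. Counterfactual temporal point processes. In *NeurIPS*, 2022.

[Oberst and Sontag, 2019] Michael Oberst and David Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. In *ICML*, 2019.

[Pearl, 2009] Judea Pearl. *Causality*. Cambridge University Press, 2009.

[Spinka, 2020] Yinon Spinka. Finitary codings for spatial mixing Markov random fields. *Annals of Probability*, 48(3), 2020.
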